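# Fact-level Justifications for Disjunctive Programs Cannot Be at Once Minimal, Unfolding-invariant and Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that algebraic justifications for Horn programs cannot be extended to disjunction without losing one of three basic properties. We consider finite positive programs and justifications that name input facts but not rules. The properties are minimality on programs whose bodies contain only facts, invariance under unfolding of atoms defined without disjunction, and representability by circuits of polynomial size. Any two can be achieved. The first two, however, force circuits of size $2^{|P|^{\varepsilon}}$, for a constant $\varepsilon>0$, however the semantics chooses among disjuncts. This bound is unconditional, and holds for acyclic programs $P$ with one disjunctive rule and a unique stable model. It follows from a construction that embeds any monotone function given by a quantified Boolean formula into *every* minimal model of a program. With several disjunctive rules, the construction also excludes all polynomial-size representations that can be queried within the polynomial hierarchy, unless the hierarchy collapses. Polynomial space, on the other hand, is enough.

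## 1 Introduction

The stable model semantics (Gelfond and Lifschitz 1991), on which Answer Set Programming (ASP) is based, determines which atoms hold but does not record why. Algebraic approaches supply this information by giving each atom an expression in which a product '$*$' joins causes that act together and a sum '$+$' separates alternatives. Examples are database provenance (Green et al. 2007), Why-not Provenance (Damásio et al. 2013) and Causal Graph Justifications (Cabalar et al. 2014a).

For Horn programs, the expressions that describe how atoms follow from facts have three attractive properties. They are *minimal*, since they form a least model. They are *invariant under unfolding*, so it does not matter whether the programmer names an intermediate concept or spells it out. They are also *small*: an atom may have exponentially many causes, but a circuit of polynomial size describes all of them (Deutch et al. 2014).

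Cabalar and Fandinno (2016) extended causal justifications to disjunctive programs. They considered reading a disjunctive head as a sum, rejected that option, and required instead that one head atom receive all the causes of the body. Consider program $P_1$, with facts $\mathit{smoke}$ and $\mathit{heat}$ and the rules

$$
\begin{array}{lll}
\mathit{siren}\vee\mathit{call}\leftarrow\mathit{alarm}\qquad & \mathit{alarm}\leftarrow\mathit{smoke}\qquad & \mathit{siren}\leftarrow\mathit{smoke}\\
& \mathit{alarm}\leftarrow\mathit{heat} & \mathit{call}\leftarrow\mathit{heat}
\end{array}
$$

If only facts are traced, their definition gives two explanations. In one, $\mathit{siren}$ has the value $\mathit{smoke}+\mathit{heat}$, and in the other $\mathit{call}$ has it. Now let $P_2$ be the result of unfolding $\mathit{alarm}$, so that the disjunctive rule becomes

$$
\mathit{siren}\vee\mathit{call}\leftarrow\mathit{smoke}\qquad\qquad \mathit{siren}\vee\mathit{call}\leftarrow\mathit{heat}
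$$

Program $P_2$ has a single explanation, in which $\mathit{siren}$ is due to $\mathit{smoke}$ alone and $\mathit{call}$ to $\mathit{heat}$ alone. The two programs have no explanation in common.

One may hope that a better definition would remove this dependence on syntax and keep the other two properties. We show that there is no such definition. Our results, for finite positive programs and justifications in terms of facts, are the following.

- No semantics has all three properties, although each pair is attainable. Minimality, even if required only when bodies consist of facts, and invariance under unfolding together force circuits of size $2^{|P|^\varepsilon}$. This already happens for a fixed non-ground program with one disjunctive rule (Theorems 1 and 3, Corollary 1).

- Other data structures do not help. If such a semantics has short descriptions that can be queried in $\Sigma^P_k$, then $\mathrm{PSPACE}\subseteq\Sigma^P_k/\mathrm{poly}$. Conversely, one such semantics has short descriptions that can be queried in polynomial space (Theorem 4).

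- If disjunction is read as a sum, deciding whether a set of facts is a cause, or a necessary cause, in some explanation is NEXPTIME-complete (Theorem 5).

The main difficulty is that a semantics may resolve each disjunction in whichever way is cheapest. Theorem 2 overcomes this by finding a prescribed function inside every minimal model.

Section 2 fixes the notation. Section 3 defines the three properties and gives a semantics for each pair of them, and Section 4 presents the lower bounds. Sections 5 and 6 discuss related work and open issues. All proofs are in the appendices.

## 2 Preliminaries

**Definition 1 (Program).** A *program* $P$ consists of a finite set $At$ of atoms, a set $E\subseteq At$ of *facts*, and a set of rules

$$A_1\vee\dots\vee A_k\leftarrow B_1,\dots,B_m$$

where $k\ge1$, $m\ge0$, $A_i\in At\setminus E$ and $B_j\in At$. The length of its encoding is denoted by $|P|$. □

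We treat $\mathit{head}(R)$ and $\mathit{body}(R)$ as sets. A rule is *normal* if $k=1$ and *flat* if its body is contained in $E$. A program is normal or flat if all its rules are. It is *acyclic* if the graph with edges from body atoms to head atoms has no cycle.

A set of atoms is *closed* if it meets the head of every rule whose body it contains. The *stable models* of $P$ are the minimal closed sets containing $E$. Every program has at least one.

Each fact is labelled with its own name. Rules are unlabelled, as permitted by Cabalar et al. (2014a), so we only need the part of the causal algebra generated by sum and product.

**Definition 2 (Value).** A *value* is a family $t$ of subsets of $E$ that is closed under supersets. We write $S\models t$ for $S\in t$, and call the minimal members of $t$ its *causes*. Sum is union, product is intersection and $\le$ is inclusion. The value $0$ is empty, $1$ contains every set, and a fact $e$ stands for $\{S\mid e\in S\}$. □

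Values are thus monotone Boolean functions, known in databases as $\mathrm{PosBool}(E)$. A *circuit* for a value is built from facts, $0$ and $1$ with binary gates '$+$' and '$*$'. Allowing the application operator '$\cdot$' of the causal algebra would not make circuits smaller, because replacing it by '$*$' is a homomorphism that fixes these values.

An *interpretation* $I$ maps atoms to values, with $I(e)=e$ for every $e\in E$. Interpretations are ordered pointwise. The *slice* of $I$ at $S\subseteq E$ is

$$I[S]=\{A\in At\mid S\models I(A)\},$$

the set of atoms for which $S$ contains a cause. Giving $I$ amounts to giving a monotone map $S\mapsto I[S]$ with $I[S]\cap E=S$. The true atoms of $I$ are those in $\mathit{Atoms}(I)=I[E]$.

## 3 Justification semantics for disjunctive programs

We begin with the two readings of disjunction discussed by Cabalar and Fandinno (2016).

**Definition 3 (Model).** For a rule $R$, let $I(\mathit{body}(R))$ be the product of the values of its body atoms. An interpretation $I$ is

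- an *additive model* of $P$ if $I(\mathit{body}(R))\le\sum_{A\in \mathit{head}(R)}I(A)$ for every rule $R$;
- a *uniform model* of $P$ if every rule $R$ has some $A\in\mathit{head}(R)$ with $I(\mathit{body}(R))\le I(A)$. □

**Observation 1.** An interpretation is an additive model iff all its slices are closed. Every uniform model is additive. On flat programs the two notions coincide, since both say that $I[\mathit{body}(R)]$ meets $\mathit{head}(R)$ for every $R$. □

For flat or normal programs we therefore speak simply of models. Minimality can be checked one slice at a time. Let

$$H_I(S)=S\cup\bigcup_{S'\subsetneq S}I[S'].$$

**Proposition 1.**

(a) An additive model $I$ is minimal iff each slice $I[S]$ is minimal among the closed sets containing $H_I(S)$.

(b) Let $I$ be a minimal model of a flat program and let $A\in I[S]\setminus E$. Then some rule $R$ satisfies $\mathit{body}(R)\subseteq S$ and $\mathit{head}(R)\cap I[\mathit{body}(R)]=\{A\}$. □

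We use only a weak form of unfolding, in which the unfolded atom is defined without disjunction.

**Definition 4 (Unfolding).** An atom $D\notin E$ is *definite* if every rule with $D$ in its head is normal. Let $D$ be definite and let $R$ be a rule with $D\in\mathit{body}(R)\setminus\mathit{head}(R)$. *Unfolding* $D$ in $R$ replaces $R$ by the rules

$$\mathit{head}(R)\leftarrow(\mathit{body}(R)\setminus\{D\})\cup\mathit{body}(R')$$

for all rules $R'$ with head $D$. The sets $At$ and $E$ do not change. □

**Proposition 2.** Unfolding preserves the stable models and the minimal additive models. □

**Definition 5 (Justification semantics).** A *justification semantics* assigns to each program $P$ a set $\mathrm{Sem}(P)$ of interpretations such that the sets $\mathit{Atoms}(I)$, for $I\in\mathrm{Sem}(P)$, are exactly the stable models of $P$. It may have the following properties.

- **(Min)** If $P$ is flat, every member of $\mathrm{Sem}(P)$ is a minimal model of $P$.
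- **(Unf)** If $P'$ is obtained from $P$ by unfolding, then $\mathrm{Sem}(P)=\mathrm{Sem}(P')$.
- **(Poly)** There is a polynomial $p$ such that, for all $P$, every value of every $I\in\mathrm{Sem}(P)$ has a circuit of size at most $p(|P|)$. □

Note that (Min) takes no side between the two readings, since it concerns only programs on which they agree. It also lets the semantics keep any selection of the minimal models, and the selection need not be computable.

Consider now the following three semantics.

- $\mathrm{Uni}(P)$ contains the minimal uniform models $I$ for which $\mathit{Atoms}(I)$ is stable. This is the definition of causal stable model of Cabalar and Fandinno (2016), with rule labels and head-atom labels omitted.
- $\mathrm{Add}(P)$ contains the minimal additive models $I$ for which $\mathit{Atoms}(I)$ is stable.
- $\mathrm{Inc}(P)$ reads disjunction inclusively. For each stable model $M$, it contains the least model of the normal program
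$$P_M=\{A\leftarrow\mathit{body}(R)\mid R\in P,\ A\in\mathit{head}(R)\cap M\}.$$

For instance, on both $P_1$ and $P_2$, Add gives $\mathit{siren}$ the value $\mathit{smoke}$ and $\mathit{call}$ the value $\mathit{heat}$. On both programs, Inc gives each of these atoms the value $\mathit{smoke}+\mathit{heat}$.

**Theorem 1.** Uni, Add and Inc are justification semantics. Uni satisfies (Min) and (Poly), Add satisfies (Min) and (Unf), and Inc satisfies (Unf) and (Poly). □

## 4 The cost of minimal justifications

We consider quantified Boolean formulas

$$\Phi(Y)\ =\ \exists X_d\,\forall X_{d-1}\cdots\exists X_1\ \varphi \tag{1}$$

where $d$ is odd, the $X_i$ are disjoint and possibly empty sets of variables, $\varphi$ is in conjunctive normal form and $Y$ is the set of free variables. We identify an assignment to $Y$ with its set of true variables. Let $\Phi^{\uparrow}(Y')$ hold iff $\Phi$ holds for some subset of $Y'$. If $\Phi$ defines a monotone function, then $\Phi^\uparrow$ is that function.

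**Theorem 2 (Embedding).** From a formula (1) one can build, in polynomial time, a program $P_\Phi$ with the following properties.

(a) $P_\Phi$ is acyclic, its heads have at most two atoms, and it can be made flat by repeated unfolding. Its normal rules alone derive every atom, so $At$ is its only stable model. If $d=1$, it has exactly one disjunctive rule.

(b) For **every** minimal additive model $I$ of $P_\Phi$ there are an atom $a$, a set $Z\subseteq E$ and distinct facts $e_y\notin Z$, for $y\in Y$, such that

$$Z\cup\{e_y\mid y\in Y'\}\models I(a)\quad\text{iff}\quad\Phi^\uparrow(Y')\qquad\text{for all }Y'\subseteq Y.\qquad\square$$

The idea is that minimality can perform a negation. Take a flat rule $a\vee b\leftarrow S$, where $S$ encodes two questions, and suppose that other rules derive $a$ if the first answer is "yes" and $b$ if the second is. Fix a second question whose answer is "no". If $b$ nevertheless appears in the slice at $S$, the disjunction must have put it there, so the first answer is also "no".

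When both answers are "no", the model may of course choose $a$, and then we learn nothing about the first question. It must choose one of the two atoms, however. A counting argument shows that, for one of the two sides, a short list of fixed questions exposes *every* negative answer on the other side. The program is symmetric, so the sides and the lists can be selected after the model is known. Repeating the argument $d$ times evaluates the quantifiers.

Applying Theorem 2 to the clique function gives our main result.

**Theorem 3 (Impossibility).** No justification semantics satisfies (Min), (Unf) and (Poly). More precisely, there are $\varepsilon>0$ and arbitrarily large acyclic programs $P$, each with one disjunctive rule and a unique stable model, with the following property. If Sem satisfies (Min) and (Unf), then every $I\in\mathrm{Sem}(P)$ has a value that requires circuits of size at least $2^{|P|^\varepsilon}$. □

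The bound is not a consequence of the hardness of disjunctive reasoning (Eiter and Gottlob 1995). The stable model of these programs is found by forward chaining, and Uni and Inc have small circuits on all programs. Nor does the bound depend on letting the rules grow. Let $P_3$ be the non-ground program

$$
\begin{aligned}
\mathit{ok}(J)&\leftarrow \mathit{first}(J)\\
\mathit{ok}(J')&\leftarrow \mathit{ok}(J),\ \mathit{gate}(J,J',H,X,Y)\\
\mathit{holds}(X)&\leftarrow \mathit{input}(X)\\
\mathit{holds}(H)&\leftarrow \mathit{gate}(J,J',H,X,Y),\ \mathit{holds}(X),\ \mathit{holds}(Y)\\
a_1&\leftarrow \mathit{ok}(J),\ \mathit{last}(J,X,Y,Z),\ \mathit{holds}(X)\\
a_2&\leftarrow \mathit{ok}(J),\ \mathit{last}(J,X,Y,Z),\ \mathit{holds}(Y)\\
a_1\vee a_2&\leftarrow \mathit{ok}(J),\ \mathit{last}(J,X,Y,Z),\ \mathit{holds}(Z)
\end{aligned}
$$

For a database $E$ over $\mathit{first}$, $\mathit{gate}$, $\mathit{last}$ and $\mathit{input}$, let $P_3(E)$ have the facts $E$ and those ground instances whose database atoms belong to $E$.

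**Corollary 1.** The programs in Theorem 3 can all be taken of the form $P_3(E)$. □

***Arbitrary representations.*** A *scheme* is a language $\mathcal R$ of triples $(w,S,A)$. A word $w$ *describes* $I$ if, for all $S\subseteq E$ and $A\in At$, we have $(w,S,A)\in\mathcal R$ iff $S\models I(A)$. A semantics has *short descriptions* in $\mathcal R$ if every $I\in\mathrm{Sem}(P)$ is described by a word of length polynomial in $|P|$.

**Theorem 4.**

(a) If a justification semantics satisfies (Min) and (Unf) and has short descriptions in a scheme $\mathcal R\in\Sigma^P_k$, then $\mathrm{PSPACE}\subseteq\Sigma^P_k/\mathrm{poly}$ and the polynomial hierarchy collapses.

(b) Some justification semantics satisfies (Min) and (Unf) and has short descriptions in a scheme $\mathcal R\in\mathrm{PSPACE}$. □

Part (a) covers, for instance, circuits with negation. It also covers descriptions by auxiliary ground disjunctive programs that are queried with an ASP solver.

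***Brave queries.*** The semantics in Theorem 4(b) keeps one explanation per stable model. Searching through all of $\mathrm{Add}(P)$ is provably intractable. Following Cabalar et al. (2014b), call $G\subseteq E$ a *necessary cause* of $A$ in $I$ if $I(A)\neq0$ and every cause of $I(A)$ contains $G$.

**Theorem 5.** Given $P$, an atom $A$ and $G\subseteq E$, it is NEXPTIME-complete to decide whether $G$ is a necessary cause of $A$ in some $I\in\mathrm{Add}(P)$. The same holds for deciding whether $G$ is a cause of $I(A)$ for some such $I$. Hardness holds for acyclic programs with a unique stable model. □

## 5 Related Work

The closest work is that of Cabalar and Fandinno (2016), from which we take both readings of disjunction. They prefer the uniform reading on intuitive grounds. Our results add a computational reason, since under the additive reading there may be no small minimal model at all. They also show that the sensitivity to unfolding seen in $P_1$ is shared by every semantics satisfying (Min) and (Poly).

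Their semantics records rule labels and head atoms as well as facts. If all rules share one label $r$, this makes no difference on flat programs, because $(\prod S)\cdot r\cdot A\le(\prod S')\cdot r\cdot A$ iff $S'\subseteq S$. If every rule keeps a label of its own, justifications describe the text of the program and are meant to change under unfolding. Our theorems do not address that use, which is also the purpose of support graphs (Cabalar and Muñiz 2024) and witnesses (Wang et al. 2023). Eiter et al. (2026) survey these methods and note that explanation tools often lack support for disjunction.

In databases, Bourgaux et al. (2022) compare provenance semantics for Datalog by the properties they satisfy. Amsterdamer et al. (2011) show that natural identities fail when semiring provenance is extended to difference. Their obstruction is algebraic, whereas ours concerns size. Fan et al. (2025) prove superpolynomial lower bounds on provenance *formulas* for Datalog, where circuits remain polynomial. There the value to be computed is fixed by the program, while our bound must hold for every admissible choice of values. Hellerstein (2026) handles multiple outcomes by fixing a resolution and applying ordinary provenance within it. The programs of Theorem 3 have one outcome, and only their explanation is undetermined.

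Several of our tools are borrowed. Unfolding is a special case of the partial evaluation used by Brass and Dix (1997) to characterise disjunctive stable models. The halving and tournament arguments in Appendix B adapt Ko's (1983) proof that P-selective sets have small circuits. What we add is a program in which minimality acts as the selector and the argument can be iterated polynomially many times. The use of advice to exclude compact representations follows Selman and Kautz (1996). The unconditional bound rests on the monotone circuit bounds of Razborov (1985) and Alon and Boppana (1987).

## 6 Conclusions and open issues

We have shown that fact-level justifications for disjunctive programs must give up minimality, invariance under unfolding or polynomial size, and that giving up any one of them is enough. Since the lower bounds use only positive programs, they also apply to semantics for larger languages, with negation or causal-choice rules, whose restriction to positive programs satisfies (Min) and (Unf).

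Some questions remain. We have not optimised $\varepsilon$. The set $Z$ in Theorem 2 depends on the model, so the hardness in Theorem 4(a) is non-uniform, and we do not know whether it can be made uniform. It would also be useful to characterise the non-ground programs that have a small minimal additive model on every database.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** (a) Suppose that $N$ is closed and $H_I(S)\subseteq N\subsetneq I[S]$. Replacing the slice at $S$ by $N$ keeps the slices monotone and closed, so it gives a smaller additive model. Conversely, let $J<I$ be an additive model and take a minimal $S$ with $J[S]\ne I[S]$. Then $J[S]$ is closed and $H_I(S)=H_J(S)\subseteq J[S]\subsetneq I[S]$.

(b) Take a minimal $S'\subseteq S$ with $A\in I[S']$. Then $A\notin H_I(S')$, so $I[S']\setminus\{A\}$ is not closed, by (a). Hence some rule $R$ has $\mathit{body}(R)\subseteq S'$ and $\mathit{head}(R)\cap I[S']\subseteq\{A\}$. The slice $I[\mathit{body}(R)]$ is contained in $I[S']$ and meets $\mathit{head}(R)$, which proves the claim. □

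**Proof of Proposition 2.** Let $P'$ result from unfolding $D$ in $R$. Let $\delta(I)$ be the sum of $I(\mathit{body}(R'))$ over the rules $R'$ with head $D$. These rules are the same in both programs, and together they say $\delta(I)\le I(D)$. By distributivity, the rules that replace $R$ together express the inequality for $R$ with $\delta(I)$ in place of $I(D)$. So every additive model of $P$ is one of $P'$.

Let $I$ be a minimal additive model of $P'$. Lowering $I(D)$ to $\delta(I)$ gives another one, because no body increases and $D$ occurs in no other head. Hence $I(D)=\delta(I)$, and $I$ is an additive model of $P$. It is minimal for $P$ by the first paragraph.

Conversely, let $I$ be minimal for $P$. It is an additive model of $P'$, so some $J\le I$ is minimal for $P'$. Then $J$ is an additive model of $P$, so $J=I$.

The same argument over $\{0,1\}$, with all facts set to $1$, applies to stable models. □

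**Proof of Theorem 1.** Let $M$ be stable. Give the atoms of $M\setminus E$ the value $1$ and the atoms outside $M$ the value $0$. This is a uniform, hence additive, model. Take a minimal model $I$ of either kind below it. The set $\mathit{Atoms}(I)$ is closed and lies between $E$ and $M$, so it equals $M$. Thus Uni and Add are justification semantics.

The true atoms of the least model of $P_M$ also lie between $E$ and $M$. They form a closed set for $P$, because a rule whose body is contained in $M$ has a head atom in $M$. So they are exactly $M$, and Inc is a justification semantics.

Uni and Add satisfy (Min) by definition, and Add satisfies (Unf) by Proposition 2.

In the least model of a normal program, the slice at $S$ is the least closed set containing $S$. It is reached after $|At|$ rounds of rule application, and unrolling these rounds gives circuits of polynomial size. This proves (Poly) for Inc. If $I$ is a minimal uniform model, keep in each rule one head atom that witnesses Definition 3. The least model of the resulting normal program is a uniform model of $P$ below $I$, so it equals $I$. This proves (Poly) for Uni.

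It remains to prove (Unf) for Inc. Let $P'$ result from unfolding $D$ in $R$. The two programs have the same stable models. Let $M$ be one of them and let $I$ be the least model of either $P_M$ or $P'_M$. Then $I(D)=\delta(I)$: for $D\in M$ this is the fixpoint equation, and for $D\notin M$ both sides are $0$, since $\mathit{Atoms}(I)=M$ is closed. Hence $I$ satisfies the rules arising from $R$ iff it satisfies those arising from its replacements. Each of the two least models is therefore a model of the other program, and they are equal. □

## Appendix B. Proof of Theorem 2

We may assume that $\varphi$ has at least one clause and that no clause is empty or tautological. Let $\psi$ be $\neg\varphi$, written in disjunctive normal form, and put

$$\Phi_0=\psi,\qquad\Phi_{l+1}=\exists X_{l+1}\,\neg\Phi_l.$$

Since $d$ is odd, $\Phi_d$ is equivalent to $\Phi$. We regard $\Phi_l$ as a formula over $V_l=X_{l+1}\cup\dots\cup X_d\cup Y$. Let $n=|V_0|$, and let $K$ and $N$ be the least positive integers with

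$$K>d\,\lfloor\log_2(K+1)\rfloor,\qquad N>d\,K^2(n+\log_2N+1). \tag{2}$$

Both are polynomial in $n$ and $d$, and $K=2$ when $d=1$. We call $1,\dots,K$ *channels* and $1,\dots,N$ *registers*. A register stores an assignment. A channel $c$ has an atom $a_c$, which reports an answer.

### B.1 The program

For each register $s$, the program has the facts

- $\mathit{val}(s,v,b)$ for $v\in V_0$ and $b\in\{0,1\}$;
- $\mathit{via}(s,l,c)$ for $0\le l\le d$ and each channel $c$;
- $\mathit{on}(s,l)$ and $\mathit{off}(s,l)$ for $0\le l<d$.

Facts of the first two kinds are the *data facts* of $s$. Those of the last kind are *switches of level $l$*. For $0\le l<d$ and $c\neq c'$, define

$$
\begin{aligned}
\mathit{entry}_l(s,c,c')={}&\prod_{v\in V_0\setminus V_l}\big(\mathit{val}(s,v,0)*\mathit{val}(s,v,1)\big)\ *\ \prod_{v\in V_l}\big(\mathit{val}(s,v,0)+\mathit{val}(s,v,1)\big)\\
&*\ \Big(\prod_{k<l}\sum_{j=1}^K\mathit{via}(s,k,j)\Big)*\mathit{via}(s,l,c)*\mathit{via}(s,l+1,c')
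\end{aligned}
$$

and, for $0\le l\le d$,

$$\mathit{ready}_l=\prod_{k<l}\ \prod_{s}\Big(\mathit{off}(s,k)+\mathit{on}(s,k)*\sum_{c\ne c'}\mathit{entry}_k(s,c,c')\Big).$$

Let $\psi(s)$ be $\psi$ read as a sum of products, with $\mathit{val}(s,v,1)$ for the literal $v$ and $\mathit{val}(s,v,0)$ for $\neg v$. Program $P_\Phi$ has the rules

$$a_c\ \leftarrow\ \sum_s \mathit{via}(s,0,c)*\psi(s) \tag{3}$$

$$a_c\vee a_{c'}\ \leftarrow\ \sum_{l<d}\ \sum_{s\ne t}\mathit{ready}_l*\mathit{entry}_l(s,c,c')*\mathit{entry}_l(t,c',c) \tag{4}$$

for every channel $c$ and every pair $c<c'$, respectively. The expressions in the bodies are abbreviations. We drop empty products and introduce a new atom for each occurrence of a compound subexpression. A product is defined by one normal rule, and a sum by one normal rule per summand.

The program is acyclic and has polynomial size. From $E$, the normal rules derive every auxiliary atom and then, through (3), every $a_c$. All auxiliary atoms are definite, and no $a_c$ occurs in a body. Unfolding the auxiliary atoms from the bottom up therefore gives a flat program $P^\flat_\Phi$. This proves part (a).

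A *monomial* of an expression is the set of facts in one of the products obtained by multiplying it out, without applying absorption. In $P^\flat_\Phi$, rules (3) and (4) have one copy for each monomial of their bodies. We call such a monomial, together with the head of its rule, a *trigger*. Those from (3) are *base triggers*, and those from summand $l$ of (4) are *$l$-triggers*.

An $l$-trigger contains a fact $\mathit{via}(\cdot,l+1,\cdot)$. It contains no fact $\mathit{via}(\cdot,k,\cdot)$ with $k>l+1$ and no switch of level $l$ or above. A base trigger consists of $\mathit{val}$ facts and one fact $\mathit{via}(\cdot,0,\cdot)$.

Fix a minimal additive model $I$ of $P_\Phi$. By Proposition 2, it is a minimal model of $P^\flat_\Phi$. Write $\mu(S)=I[S]\cap\{a_1,\dots,a_K\}$. We use only that $\mu$ is monotone and has the following properties, given by Observation 1 and Proposition 1(b).

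- **(T1)** For every trigger $T$, the set $\mu(T)$ meets the head of $T$.
- **(T2)** If $a_c\in\mu(S)$, there is a trigger $T\subseteq S$ whose head meets $\mu(T)$ exactly in $a_c$.

### B.2 Stages

For an assignment $\alpha$ to $V_l$ and a sequence of channels $\rho=(c_0,\dots,c_j)$, put

$$
\begin{aligned}
\mathit{Pos}_l(s,\alpha)&=\{\mathit{val}(s,v,\alpha(v))\mid v\in V_l\}\cup\{\mathit{val}(s,v,b)\mid v\in V_0\setminus V_l,\ b\in\{0,1\}\},\\
\mathit{Via}(s,\rho)&=\{\mathit{via}(s,k,c_k)\mid 0\le k\le j\}.
\end{aligned}
$$

We write $\rho c$ for $\rho$ followed by $c$. The monomials of $\mathit{entry}_l(s,c,c')$ are the sets $\mathit{Pos}_l(s,\alpha)\cup\mathit{Via}(s,\rho c')$ where $\rho$ has length $l+1$ and ends in $c$.

A *stage of level $l$* consists of a set $F$ of registers, a set $C$ of channels, a set $Z$ of facts and, for each $c\in C$, a sequence $\rho_c$ of length $l+1$ ending in $c$. A set $S$ is *regular* for the stage, with partial map $\gamma$ from $F$ to $C$, if

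$$S=Z\ \cup\bigcup_{s\in\operatorname{dom}\gamma}\big(W_s\cup\mathit{Via}(s,\rho_{\gamma(s)})\big),$$

where each $W_s$ is a set of $\mathit{val}$ facts of $s$ that contains $\mathit{Pos}_l(s,\alpha)$ for at least one $\alpha$. The stage is *correct* if the following hold.

- **(S1)** $Z$ is a monomial of $\mathit{ready}_l$ and has no data fact of a register in $F$. If $W$ consists of data facts of registers in $F$ and switches of level at least $l$, then $Z$ is the only monomial of $\mathit{ready}_l$ contained in $Z\cup W$.
- **(S2)** For every regular $S$ with map $\gamma$ and every $c\in C$, we have $a_c\in\mu(S)$ iff there are a register $s$ with $\gamma(s)=c$ and an assignment $\alpha$ satisfying $\Phi_l$ with $\mathit{Pos}_l(s,\alpha)\subseteq S$.

**Lemma 1.** The stage of level $0$ with all registers, all channels, $Z=\emptyset$ and $\rho_c=(c)$ is correct.

*Proof.* (S1) holds because $\mathit{ready}_0$ is the empty product. A regular set $S$ has no fact $\mathit{via}(\cdot,k,\cdot)$ with $k>0$, so all triggers in it are base triggers. By (T1) and (T2), $a_c\in\mu(S)$ iff some register $s$ with $\gamma(s)=c$ has a monomial of $\psi(s)$ inside $W_s$. The disjuncts of $\psi$ are consistent and $W_s$ has a value for every variable. Such a monomial therefore exists iff $W_s$ contains $\mathit{Pos}_0(s,\alpha)$ for some $\alpha$ satisfying $\psi$. □

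**Lemma 2.** From a correct stage $(F,C,Z,\rho)$ of level $l<d$, one obtains a correct stage $(F',C',Z',\rho')$ of level $l+1$ with

$$|F'|\ge|F|-K^2(n+\log_2N+1),\qquad|C'|\ge|C|-\lfloor\log_2(K+1)\rfloor.$$

*Proof.* An *item* is a pair $p=(s,\alpha)$ with $s\in F$ and $\alpha$ an assignment to $V_l$. It is *negative* if $\alpha$ falsifies $\Phi_l$. For distinct $c,c'\in C$ and items $p=(s,\alpha)$ and $q$ with different registers, put

$$
\begin{aligned}
\langle p,c,c'\rangle&=\mathit{Pos}_l(s,\alpha)\cup\mathit{Via}(s,\rho_c\,c'),\\
\Delta(p,c;q,c')&=Z\cup\langle p,c,c'\rangle\cup\langle q,c',c\rangle.
\end{aligned}
$$

The set $\Delta(p,c;q,c')=\Delta(q,c';p,c)$ is an $l$-trigger with head $a_c\vee a_{c'}$. By (T1), its image under $\mu$ contains one of these two atoms.

*Step 1: choosing the fixed questions.* We process the pairs $\{c,c'\}\subseteq C$ one after another, permanently *retiring* some registers as we go. For the current pair, let $U_c$ and $U_{c'}$ both start as the set of negative items whose registers are not yet retired. Two lists $Q(c,c')$ and $Q(c',c)$ start empty.

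Say that $q\in U_{c'}$ *detects* $p\in U_c$ if they share a register or $a_{c'}\in\mu(\Delta(p,c;q,c'))$. Symmetrically, $p$ detects $q$ if they share a register or $a_c\in\mu(\Delta(p,c;q,c'))$. In each pair of $U_c\times U_{c'}$, one member detects the other, so one of the two directions occurs in at least half of the pairs. By averaging, as long as both sets are non-empty, some member of one set detects at least half of the other set.

Suppose that this member is $q\in U_{c'}$, the other case being symmetric. Add $q$ to $Q(c',c)$ and delete from $U_c$ the items it detects. Then retire the register of $q$ and delete all items with that register from both sets. Repeat until one set is empty.

Each set initially has at most $N2^n$ items, and each round at least halves one of them. So there are at most $2(n+\log_2N+1)$ rounds per pair. Let $F'$ be the set of registers of $F$ that are never retired. There are at most $K^2/2$ pairs, which gives the bound on $|F'|$. The items placed in the lists have pairwise different registers, all outside $F'$.

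If $U_c$ ends empty, say that $c'$ *reads* $c$, and symmetrically for $U_{c'}$. An item with its register in $F'$ is never deleted because of its register. Hence, when $c'$ reads $c$:

$$
\begin{gathered}
\text{for every negative item }p\text{ with register in }F',\\
\text{some }q\in Q(c',c)\text{ has }a_{c'}\in\mu(\Delta(p,c;q,c')).
\end{gathered}\tag{5}
$$

*Step 2: choosing the channels.* Of any two channels in $C$, one reads the other. So, among any $m\ge1$ channels, one is read by at least $(m-1)/2$ of the others. Starting from $C$, declare such a channel a *source*, set it aside together with its readers, and continue with the remaining channels. Each round at least halves $m+1$, so there are at most $\lfloor\log_2(K+1)\rfloor$ sources.

Let $C'$ consist of the channels of $C$ that are not sources. Each $c'\in C'$ reads some source $\sigma(c')$. Put

$$Q_{c'}=Q(c',\sigma(c')),\qquad \rho'_{c'}=\rho_{\sigma(c')}\,c'.$$

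Let $O$ be the set of registers occurring in the lists $Q_{c'}$, for $c'\in C'$, and define

$$Z'=Z\cup\{\mathit{on}(s,l)\mid s\in O\}\cup\{\mathit{off}(s,l)\mid s\notin O\}\cup\bigcup_{c'\in C'}\ \bigcup_{q\in Q_{c'}}\langle q,c',\sigma(c')\rangle.$$

*Step 3: condition (S1).* By construction, $Z'$ is a monomial of $\mathit{ready}_{l+1}$ without data facts of $F'$. Let $W$ consist of data facts of $F'$ and switches of level at least $l+1$. By the old (S1), the only monomial of $\mathit{ready}_l$ in $Z'\cup W$ is $Z$.

The expression $\mathit{ready}_{l+1}$ has one further factor for each register $s$. If $s\notin O$, then $\mathit{on}(s,l)$ is absent, and the factor can only contribute $\mathit{off}(s,l)$. If $s\in O$, then $\mathit{off}(s,l)$ is absent, and the data facts of $s$ in $Z'\cup W$ form exactly one set $\langle q,c',\sigma(c')\rangle$. The factor can then only contribute this set together with $\mathit{on}(s,l)$. So $Z'$ is the only monomial of $\mathit{ready}_{l+1}$ in $Z'\cup W$.

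*Step 4: condition (S2).* Let $S$ be regular for the new stage, with map $\gamma'$. Fix $c'\in C'$ and let $c=\sigma(c')$.

Obtain $S^-$ from $S$ by removing all facts $\mathit{via}(\cdot,l+1,\cdot)$ and all switches of level $l$. Then $S^-$ is regular for the old stage. Its map $\gamma$ sends each $s\in\operatorname{dom}\gamma'$ to the source $\sigma(\gamma'(s))$, and sends the registers of each list $Q_j$ to $j$. Since $c'$ is not a source, the registers sent to $c'$ are those of $Q_{c'}$. Each of them stores a single assignment to $V_l$, which falsifies $\Phi_l$. The old (S2) gives

$$a_{c'}\notin\mu(S^-). \tag{6}$$

We next list the triggers contained in $S$ that have $a_{c'}$ in their head. Base triggers and $k$-triggers with $k<l$ are contained in $S^-$. There are no $k$-triggers with $k>l$. An $l$-trigger with head $a_j\vee a_{c'}$ uses a register $t$ with the facts $\mathit{via}(t,l,c')$ and $\mathit{via}(t,l+1,j)$, and a register $s$ with the facts $\mathit{via}(s,l,j)$ and $\mathit{via}(s,l+1,c')$. Both registers lie in $O\cup\operatorname{dom}\gamma'$, because no other register has a fact $\mathit{via}(\cdot,l+1,\cdot)$ in $S$.

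Now $\gamma(t)=c'$, so $t$ is the register of some $q\in Q_{c'}$, and therefore $j=c$. Then $\gamma(s)=c$ is a source, so $s\in\operatorname{dom}\gamma'$ and $\gamma'(s)=c'$. By the old (S1), the monomial of $\mathit{ready}_l$ in the trigger is $Z$. Thus the $l$-triggers in $S$ with $a_{c'}$ in their head are exactly the sets

$$\Delta((s,\alpha),c;q,c')\quad\text{with}\quad\gamma'(s)=c',\quad \mathit{Pos}_l(s,\alpha)\subseteq S,\quad q\in Q_{c'}. \tag{7}$$

Suppose that $a_{c'}\in\mu(S)$, and take $T$ as in (T2). By (6) and monotonicity, $T\not\subseteq S^-$. So $T$ has the form (7), and $a_c\notin\mu(T)$. Its subset $Z\cup\mathit{Pos}_l(s,\alpha)\cup\mathit{Via}(s,\rho_c)$ is regular for the old stage, so $\alpha$ falsifies $\Phi_l$, by monotonicity and the old (S2). The restriction $\beta$ of $\alpha$ to $V_{l+1}$ therefore satisfies $\Phi_{l+1}$. Moreover, $\mathit{Pos}_{l+1}(s,\beta)\subseteq S$, since $S$ has both values in register $s$ for every variable outside $V_{l+1}$.

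Conversely, suppose that $\gamma'(s)=c'$, that $\beta$ satisfies $\Phi_{l+1}$ and that $\mathit{Pos}_{l+1}(s,\beta)\subseteq S$. Extend $\beta$ to an assignment $\alpha$ that falsifies $\Phi_l$. Then $(s,\alpha)$ is a negative item with its register in $F'$, and $\mathit{Pos}_l(s,\alpha)\subseteq S$. By (5), $a_{c'}\in\mu(T)$ for one of the sets $T$ in (7). Hence $a_{c'}\in\mu(S)$. □

### B.3 End of the proof

By Lemmas 1 and 2 and the inequalities (2), there is a correct stage $(F,C,Z_d,\rho)$ of level $d$ with $F$ and $C$ non-empty. Choose $s\in F$ and $c\in C$, let $\mathbf 0$ be the all-false assignment to $Y$, and put

$$a=a_c,\qquad e_y=\mathit{val}(s,y,1),\qquad Z=Z_d\cup\mathit{Pos}_d(s,\mathbf 0)\cup\mathit{Via}(s,\rho_c).$$

For $Y'\subseteq Y$, the set $Z\cup\{e_y\mid y\in Y'\}$ is regular. It contains $\mathit{Pos}_d(s,\alpha)$ exactly when the true variables of $\alpha$ lie in $Y'$. Condition (S2) is then the statement of part (b). □

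## Appendix C. Remaining proofs for Section 4

Suppose that Sem satisfies (Min) and (Unf). Then $\mathrm{Sem}(P_\Phi)=\mathrm{Sem}(P^\flat_\Phi)$ is a non-empty set of minimal models of $P^\flat_\Phi$. By Proposition 2, Theorem 2(b) applies to each of its members.

**Proof of Theorem 3.** Consider the function of the edge variables $Y$ of an $m$-vertex graph that tests for a clique of size $\lfloor\frac14(m/\log m)^{2/3}\rfloor$. Alon and Boppana (1987) prove that its monotone circuits have size $\exp(\Omega((m/\log m)^{1/3}))$.

The function is monotone and in NP, so it is defined by a formula $\Phi=\exists X_1\varphi$ of size polynomial in $m$. Let $P=P_\Phi$ and $I\in\mathrm{Sem}(P)$, and take $a$, $Z$ and $e_y$ from Theorem 2. In any circuit for $I(a)$, replace the facts of $Z$ by $1$, each $e_y$ by $y$, and all other facts by $0$. The result is a monotone circuit for the clique function. Since $|P|$ is polynomial in $m$, the bound follows for a suitable $\varepsilon$ and all large $m$. □

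**Proof of Corollary 1.** Take the program $P_\Phi$ just used, for which $K=2$. After splitting long products and repeating single body atoms, list its auxiliary rules as $h_i\leftarrow x_i,y_i$, for $1\le i\le r$. Let $b_1$, $b_2$ and $b$ be the body atoms of the rules for $a_1$, $a_2$ and $a_1\vee a_2$. The database consists of $\mathit{input}(e)$ for each fact $e$ of $P_\Phi$, together with

$$G=\{\mathit{first}(0),\ \mathit{last}(r,b_1,b_2,b)\}\cup\{\mathit{gate}(i-1,i,h_i,x_i,y_i)\mid1\le i\le r\}.$$

The resulting ground program has polynomial size, is acyclic and has one disjunctive rule. Its normal rules derive every atom.

Identify $\mathit{input}(e)$ with $e$, and unfold all $\mathit{ok}$ and $\mathit{holds}$ atoms. The derivation of $\mathit{ok}(r)$ uses $\mathit{first}(0)$ and every $\mathit{gate}$ fact. So the flat rules for $a_1$, $a_2$ and $a_1\vee a_2$ have exactly the bodies $G\cup T$, where $T$ is a trigger with that head. For any minimal model $I$ of this flat program, the map

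$$\mu(S)=I[G\cup S]\cap\{a_1,a_2\}$$

is therefore monotone and satisfies (T1) and (T2). Appendix B and the proof of Theorem 3 apply, with $G$ added to $Z$. □

**Proof of Theorem 4.** (a) Let $L\in\mathrm{PSPACE}$. Encode $x\in\{0,1\}^m$ by the set of variables $Y_x=\{y_{i,x_i}\mid 1\le i\le m\}$. The standard reduction to quantified Boolean formulas (Stockmeyer 1976) gives a formula (1), of size polynomial in $m$, that holds exactly on the sets $Y_x$ with $x\in L$. The sets $Y_x$ are pairwise incomparable, so $\Phi^\uparrow(Y_x)$ holds iff $x\in L$.

Take any $I\in\mathrm{Sem}(P_\Phi)$. As advice for length $m$, use a short description $w$ of $I$ together with $a$, $Z$ and the facts $e_y$ of Theorem 2. Then

$$x\in L\quad\text{iff}\quad(w,\ Z\cup\{e_y\mid y\in Y_x\},\ a)\in\mathcal R,$$

so $L\in\Sigma^P_k/\mathrm{poly}$. In particular, $\Pi^P_{k+1}\subseteq\Sigma^P_{k+1}/\mathrm{poly}$, which collapses the polynomial hierarchy (Yap 1983).

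(b) Order sets of atoms by cardinality, breaking ties lexicographically. For a stable model $M$, define $I_M$ by recursion on $S$: the slice $I_M[S]$ is the first subset of $M$ that is minimal among the closed sets containing $H_{I_M}(S)$. Such a subset exists because $M$ is closed and contains $H_{I_M}(S)$. Its facts are exactly those of $S$, because facts occur in no head. By Proposition 1(a) and the minimality of $M$, we have $I_M\in\mathrm{Add}(P)$ and $\mathit{Atoms}(I_M)=M$.

Let $J\ne I_M$ be a member of $\mathrm{Add}(P)$ with $\mathit{Atoms}(J)=M$, and let $S$ be the first set at which their slices differ. Then $H_J(S)=H_{I_M}(S)$, so $I_M[S]$ precedes $J[S]$, by Proposition 1(a). Thus $I_M$ is the lexicographically first member of $\mathrm{Add}(P)$ with true atoms $M$. It depends only on $\mathrm{Add}(P)$ and $M$, so the semantics $\{I_M\mid M\text{ stable}\}$ inherits (Min) and (Unf) from Add.

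Describe $I_M$ by the word $(P,M)$. To compute $I_M[S]$, run through the proper subsets of $S$, compute their slices recursively while keeping only their union, and then search the subsets of $M$. The recursion has depth at most $|E|+1$, and each level uses polynomial space. □

**Proof of Theorem 5.** For membership, guess all $2^{|E|}$ slices. Whether they form an additive model, the condition of Proposition 1(a), the stability of $I[E]$ and the query can all be checked in exponential time.

For hardness, we use dependency quantified Boolean formulas, whose truth problem is NEXPTIME-complete (Peterson et al. 2001). An instance consists of a formula $\varphi$ in conjunctive normal form over $x_1,\dots,x_n,y_1,\dots,y_m$, with $n\ge1$, and sets $D_j\subseteq\{x_1,\dots,x_n\}$. It is true if there are Boolean functions $f_j$ of the variables $D_j$ such that $\varphi$ holds for all values of the $x_i$ when $y_j=f_j$.

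Let $E=\{x_i^b\mid 1\le i\le n,\ b\in\{0,1\}\}$. For a clause $\kappa$, put $\bar\kappa=\{v^0\mid v\in\kappa\}\cup\{v^1\mid\neg v\in\kappa\}$. Take the following rules, for all $i$, $j$, $b$, clauses $\kappa$ and atoms $A\notin E$:

$$
\begin{aligned}
\mathit{set}_i&\leftarrow x_i^b\\
y_j^0\vee y_j^1&\leftarrow\{\mathit{set}_i\mid x_i\in D_j\}\\
\mathit{both}_1\vee\dots\vee\mathit{both}_n&\leftarrow\{\mathit{set}_1,\dots,\mathit{set}_n\}\cup\bar\kappa\\
\mathit{goal}&\leftarrow\{\mathit{both}_i\}\cup(E\setminus\{x_i^b\})\\
A&\leftarrow E
\end{aligned}
$$

The program is acyclic and its only stable model is $At$. For the atom $\mathit{goal}$ and $G=E$, both queries ask for a minimal additive model $I$ with $\mathit{goal}\notin I[S]$ for all $S\subsetneq E$.

Suppose that $I$ is such a model. By the fourth rule, $\mathit{both}_i\notin I[E\setminus\{x_i^b\}]$. Hence no atom $\mathit{both}_i$ belongs to $I[S_\alpha]$, where $S_\alpha=\{x_i^{\alpha(x_i)}\mid 1\le i\le n\}$ encodes an assignment $\alpha$. By the first two rules, the slice at $\{x_i^{\alpha(x_i)}\mid x_i\in D_j\}$ contains some $y_j^b$. Let $f_j$ return the least such $b$, which depends only on the values of $D_j$. If $\alpha$ and these values falsified a clause, the third rule would put some $\mathit{both}_i$ in $I[S_\alpha]$. So the instance is true.

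Conversely, suppose that functions $f_j$ make the instance true. Let the slice at $E$ be $At$. For $S\ne E$, let the slice consist of $S$ and

- $\mathit{set}_i$, if $S$ contains $x_i^0$ or $x_i^1$;
- $\mathit{both}_i$, if $S$ contains both;
- $y_j^b$, if $S$ contains the encoding of an assignment to $D_j$ on which $f_j$ equals $b$.

These slices are monotone, and they clearly satisfy the first, second and last rules. If a slice has every $\mathit{set}_i$ and no $\mathit{both}_i$, then $S=S_\alpha$ for some $\alpha$. The slice then encodes one satisfying assignment of $\varphi$ and contains no $\bar\kappa$, so the third rule holds. The body of the fourth rule holds only at $S=E$. We thus have an additive model, and any minimal additive model below it is as required. □
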